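# Sharp Thresholds for Over-smoothing When Most Edges Have Positive Ollivier-Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen et al. (2023) proved that a graph neural network over-smooths exponentially fast on a regular graph whose edges all have sufficiently positive Ollivier-Ricci curvature. They expected a large proportion of such edges to be enough. We determine how far this is true. Suppose the curvature is at least $\delta$, up to an average shortfall $\varepsilon$. For nonexpansive networks of depth $k$, the worst-case mean difference between neighboring features is of order $e^{-\Theta(k)}+\varepsilon$ if $\delta>2/3$, of order $k^{-1/2}+\varepsilon^{1/2}$ if $3/5<\delta\le 2/3$, and of order $1$ if $\delta\le 3/5$. The constants do not depend on the degree, the size or the width. The value $3/5$ is also the exact threshold for expansion. Sparse regular expanders can have curvature close to $3/5$ on almost every edge, and any larger value forces a bottleneck.

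## 1. Introduction

Graph Neural Networks (GNNs) update each node by aggregating the features of its neighbors. Repeated aggregation can make neighboring features indistinguishable, which is known as over-smoothing (Li et al., 2018). It can also force many messages through few edges, which is known as over-squashing (Alon & Yahav, 2021).

Nguyen et al. (2023) relate both effects to the Ollivier-Ricci curvature. Their Proposition 4.3 concerns a regular graph in which every edge has curvature at least $\delta>0$. For a nonexpansive network with mean aggregation, it bounds the differences between neighboring features at depth $k$ by a multiple of $(3(1-\delta))^k$. They note that real graphs often violate this hypothesis, and they expect over-smoothing whenever highly curved edges are abundant. That expectation motivates the edge removal step of their rewiring algorithm BORF.

We ask whether "every edge" can be replaced by "almost every edge". The answer depends on $\delta$, and it changes twice.

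**Contribution.** We obtain three results for regular graphs.

1. We prove upper and lower bounds on over-smoothing when most edges have curvature at least $\delta$. The decay is exponential above $2/3$ and diffusive between $3/5$ and $2/3$. At or below $3/5$ there need be no decay.
2. We prove that curvature above $3/5$ on most edges gives linear volume growth away from a small exceptional set. A sparse graph with this property has a sparse balanced cut.
3. We give a construction that turns neighborhood overlap into curvature on almost every edge. It yields all our lower bounds, as well as bounded-degree expanders that are positively curved almost everywhere.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main theorem and the upper bounds. Section 5 presents the examples, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, simple, connected and $n$-regular, with $N\ge2$ vertices. We put $D=n+1$. The neighborhood of $u$ is $\mathcal N_u$, and its extended neighborhood is $\tilde{\mathcal N}_u=\mathcal N_u\cup\{u\}$. The matrix $P$ averages over extended neighborhoods, and the spectral gap is $1-\lambda_2(P)$. Distance in a graph $H$ is $d_H$, and $x_+=\max(x,0)$.

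## 2. Related Work

**Over-smoothing:** Oono & Suzuki (2020) and Cai & Wang (2020) derive exponential over-smoothing from spectral assumptions. A positive curvature bound on every edge gives exponential contraction for every $\delta>0$, by path coupling (Bubley & Dyer, 1997; Ollivier, 2009). Nonnegative curvature on every edge gives diffusive estimates whose constants depend on the degree (Münch, 2019; Münch & Salez, 2023). We allow exceptional edges and obtain constants that do not depend on the degree.

**Bottlenecks and expansion:** Topping et al. (2022) associate bottlenecks with negative curvature. The result closest to ours is due to Salez (2022). It shows that a large bounded-degree expander has a positive fraction of negatively curved edges, with a fraction depending on the degree and the spectral gap. We show that the dependence on the degree is unavoidable, and we find the optimal curvature level at which it disappears. Chapman et al. (2020) study expanders in which every edge lies in a prescribed number of triangles, and prove an Alon–Boppana bound for them. We show that a neighborhood overlap above $3/5$ excludes expander families altogether.

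**Graph curvature on average:** Paeng (2012) and Münch (2022) bound distances using averages of curvature. Ramos Olivé (2025) proves diameter, volume and eigenvalue bounds in terms of the total shortfall of lazy curvature below a threshold. We divide the corresponding shortfall by the number of edges, so it can be small even when a fixed fraction of the edges is exceptional. To our knowledge, the thresholds for this hypothesis were not known.

**Techniques:** Our exponential bound averages the three-edge path argument of Nguyen et al. (2023). Discarding edges of low overlap is familiar from Gupta et al. (2016). Our diffusive bound uses the standard test function method for escape probabilities (Lyons & Peres, 2016), and is related in spirit to the study of colliding walks by Hutchcroft & Peres (2015).

## 3. Preliminaries

### 3.1. Message Passing Neural Networks

We use the update rule of Nguyen et al. (2023) with mean aggregation:

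$$X^{k+1}_u=\phi_k\Big(\frac1D\sum_{p\in\tilde{\mathcal N}_u}\psi_k(X^k_p)\Big).$$

Features and messages lie in arbitrary finite-dimensional normed spaces. The network is *nonexpansive* if $\operatorname{Lip}(\phi_k)\operatorname{Lip}(\psi_k)\le1$ for all $k$. Neither map has to be linear. We write

$$\rho_k(u,v)=|X^k_u-X^k_v|,\qquad \bar\rho_k=\frac1{|\mathcal E|}\sum_{uv\in\mathcal E}\rho_k(u,v).$$

Thus $\bar\rho_k$ is their measure of over-smoothing, normalized by the number of edges. All networks below are nonexpansive, and inputs are scaled so that $\rho_0\le1$ on all pairs.

For any coupling $(u',v')$ of $P(u,\cdot)$ and $P(v,\cdot)$, the triangle inequality gives

$$\rho_{k+1}(u,v)\le\mathbb E\,\rho_k(u',v').\tag{1}$$

In particular, $\rho_k\le1$ for all $k$.

### 3.2. Ollivier-Ricci Curvature and Neighborhood Overlap

Let $\mu_u$ be the uniform measure on $\mathcal N_u$. The curvature of an edge is $\kappa(u,v)=1-W_1(\mu_u,\mu_v)\in[-2,1]$, where $W_1$ is the transport distance for the graph metric. For any two vertices, define

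$$t(u,v)=1-\frac{|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v|}{D}.$$

This is the total variation distance between $P(u,\cdot)$ and $P(v,\cdot)$, so it satisfies the triangle inequality.

Mass outside $\mathcal N_u\cap\mathcal N_v$ must be moved. Hence $\kappa(u,v)\le|\mathcal N_u\cap\mathcal N_v|/n$ (Jost & Liu, 2014; Nguyen et al., 2023, Lemma 4.1). On an edge, the extended neighborhoods also share $u$ and $v$, so

$$t(u,v)\le1-\kappa(u,v).\tag{2}$$

### 3.3. The Curvature Deficit

For $0<\delta<1$, the *deficit* of $\mathcal G$ is

$$\Delta_\delta(\mathcal G)=\frac1{|\mathcal E|}\sum_{uv\in\mathcal E}(\delta-\kappa(u,v))_+.$$

If all but a fraction $\varepsilon$ of the edges have curvature at least $\delta$, then $\Delta_\delta\le3\varepsilon$. Conversely, if $\Delta_\delta\le\varepsilon$, then at most a fraction $\varepsilon/\eta$ have curvature below $\delta-\eta$.

We study the worst case

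$$\Phi_\delta(k,\varepsilon)=\sup\bar\rho_k,$$

where the supremum is over all regular graphs with $\Delta_\delta\le\varepsilon$, all networks and all inputs. When $\varepsilon=0$, Equation (1) and path coupling give $\Phi_\delta(k,0)\le(1-\delta/2)^k$ for every $\delta$.

## 4. Analysis Based on the Curvature Deficit

Our main result shows that an arbitrarily small deficit splits this single regime into three.

**Theorem 4.1.** *For each $\delta\in(0,1)$ there are constants $c,C>0$ such that the following holds for all $k\ge1$ and $0<\varepsilon\le1$.*

- *If $\delta>2/3$, then*
$$c\big((1-\delta)^k+\varepsilon\big)\le\Phi_\delta(k,\varepsilon)\le\big(3(1-\delta)\big)^k+C\varepsilon.$$
- *If $3/5<\delta\le2/3$, then*
$$c\big(k^{-1/2}+\varepsilon^{1/2}\big)\le\Phi_\delta(k,\varepsilon)\le C\big(k^{-1/2}+\varepsilon^{1/2}\big).$$
- *If $\delta\le3/5$, then*
$$4/35\le\Phi_\delta(k,\varepsilon)\le1.$$

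The theorem follows from Propositions 4.2, 4.4 and 5.2. In the rest of this section we assume $\Delta_\delta(\mathcal G)\le\varepsilon\le1$.

### 4.1. Curvature Above 2/3 and Exponential Over-smoothing

**Proposition 4.2.** *If $\delta>2/3$, then*

$$\bar\rho_k\le\big(3(1-\delta)\big)^k+\frac{3\varepsilon}{3\delta-2}.$$

When every edge is positively curved, the factor $3$ in the bound of Nguyen et al. is a loss that path coupling avoids. Theorem 4.1 shows that the resulting condition $3(1-\delta)<1$ is nevertheless the exact condition under which exponential decay survives exceptional edges.

### 4.2. Curvature Above 3/5 and Diffusive Over-smoothing

The main step is a structural lemma. It says that breadth-first search cannot keep branching, except near a small set $S$.

**Lemma 4.3.** *Let $\delta>3/5$, let $0<\eta\le(\delta-3/5)/2$, and put $\tau=1-\delta+\eta$. There are a subgraph $H$ with vertex set $\mathcal V_0$ and a set $S\subseteq\mathcal V_0$ with the following properties. Here $s(u)=d_H(u,S)\in[0,\infty]$, and implied constants depend only on $\eta$.*

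1. *Every edge of $H$ has $t\le\tau$. The graph $H$ omits $O(\varepsilon N)$ vertices and $O(\varepsilon|\mathcal E|)$ edges of $\mathcal G$.*
2. *For every integer $j\ge0$, only $O(\varepsilon N)$ vertices have $s(u)=j$.*
3. *If $j<s(u)$, then at most $25D$ vertices are at $H$-distance exactly $j$ from $u$.*
4. *If $\tau\le1/3-\eta$ and $u\in\mathcal V_0\setminus S$, then the $H$-component of $u$ lies within $H$-distance $2$ of $u$.*

The value $3/5$ comes from one count. Consider a vertex $c$ in a breadth-first search, a parent of $c$, and two grandchildren of $c$. Their extended neighborhoods cover at least fractions $1-\tau$, $1-2\tau$ and $1-2\tau$ of $\tilde{\mathcal N}_c$. These fractions sum to more than $1$ when $\tau<2/5$. The parent is too far from the grandchildren to share a neighbor with them, so the two grandchildren have a common parent. This property then passes from each level to the next.

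Linear growth makes two nearby random walks meet at a diffusive rate, which controls nonlinear networks in every norm.

**Proposition 4.4.** *If $\delta>3/5$, then $\bar\rho_k\le C(k^{-1/2}+\varepsilon^{1/2})$, where $C$ depends only on $\delta$.*

Lemma 4.3 also shows that the transition at $2/3$ is a jump.

**Proposition 4.5.** *If $\delta>2/3$ and $\lambda>2(1-\delta)$, then $\bar\rho_k\le\lambda^k+Ck\varepsilon$, where $C$ depends only on $\delta$ and $\lambda$.*

Thus $\lim_{\varepsilon\downarrow0}\Phi_\delta(k,\varepsilon)$ is at most $(2/3)^k$ for every $\delta>2/3$, while at $\delta=2/3$ it is of order $k^{-1/2}$.

### 4.3. Curvature Above 3/5 and Bottlenecks

**Theorem 4.6.** *Let $\delta>3/5$. The vertices can be ordered so that at most $C(\varepsilon|\mathcal E|+n^2)$ edges leave each initial segment. Moreover,*

$$1-\lambda_2(P)\le C\Big(\varepsilon+\frac nN\Big).$$

*The constant $C$ depends only on $\delta$.*

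Hence, for every $\delta>3/5$, regular expanders of degree $o(N)$ have a positive fraction of edges with curvature below $\delta$. The fraction depends only on $\delta$ and the spectral gap. In sparse graphs, the level of abundant curvature that guarantees over-smoothing therefore also guarantees a global bottleneck.

These upper bounds use curvature only through Equation (2). In particular, if adjacent vertices of a regular graph always share more than $3/5$ of their extended neighborhoods, then every sphere has at most $25D$ vertices.

## 5. The Shortcut Blow-up

Equation (2) is usually far from an equality, because unshared neighbors can be up to three steps apart. A vanishing fraction of extra edges removes this loss.

Let $B$ be a connected $b$-regular graph with $b\ge1$. Let $\sigma_x\le b^3$ be the number of vertices at distance $2$ or $3$ from $x$. For even $m>b^3$, define $B[m]$ on $V(B)\times\{1,\dots,m\}$ as follows.

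- If $x\sim y$, join $(x,i)$ to $(y,j)$ for all $i,j$.
- If $d_B(x,y)\in\{2,3\}$, join $(x,i)$ to $(y,i)$ for all $i$. We call these edges *shortcuts*.
- On the fiber over $x$, place a complete graph with $\sigma_x$ disjoint perfect matchings removed.

The graph $B[m]$ is connected and regular of degree $(b+1)m-1$. Write $t_B$ and $P_B$ for the quantities $t$ and $P$ in $B$. Write $\operatorname{avg}_B$ for the average over ordered pairs $(x,y)$ with $y\in\tilde{\mathcal N}_x$, including $x=y$.

**Lemma 5.1.** *The following statements hold, with implied constants depending only on $b$.*

1. *Shortcuts form a fraction $O(1/m)$ of the edges. Every other edge, lying over a pair $(x,y)$, has curvature at least $1-t_B(x,y)-O(1/m)$.*
2. *$\lambda_2(P_{B[m]})\le\max(\lambda_2(P_B),0)+O(1/m)$.*
3. *If $\operatorname{avg}_B(\delta-1+t_B)_+<\varepsilon$, then every feature assignment $Y$ on $B$ of diameter at most $1$ satisfies*
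$$\Phi_\delta(k,\varepsilon)\ge\operatorname{avg}_B\big|(P_B^kY)_x-(P_B^kY)_y\big|.$$

Five choices of $B$ give all the lower bounds.

**Proposition 5.2.** *For all $k\ge1$ and $0<\varepsilon\le1$, the bounds in the following table hold. They hold even if every $\phi_k$ and $\psi_k$ is required to be the identity.*

| | Base graph $B$ | Range | Lower bound on $\Phi_\delta(k,\varepsilon)$ |
|---|---|---|---|
| (a) | two linked cliques | $\delta<1$ | $\frac\delta2(1-\delta)^k$ |
| (b) | cycle | $\delta\le2/3$ | $1/(18\sqrt k)$ |
| (c) | cubic graph times a clique | $\delta<1$ | $\varepsilon/10$ |
| (d) | thick cycles linked by matchings | $\delta\le2/3$ | $\sqrt\varepsilon/9$ |
| (e) | subdivided cubic graph with doubled branch vertices | $\delta\le3/5$ | $4/35$ |

The last base graph also shows that the threshold in Theorem 4.6 is optimal.

**Theorem 5.3.** *For every $0<\varepsilon\le1$ there are arbitrarily large regular graphs of degree $O(1/\varepsilon)$ and spectral gap at least $1/200$ in which all but a fraction $\varepsilon$ of the edges have curvature at least $3/5-\varepsilon$.*

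The spectral gap does not deteriorate as $\varepsilon\to0$. The half-lazy curvature used by Salez (2022) is at least $\kappa/2$, so these edges are positively curved in his convention too.

## 6. Conclusion

On regular graphs, curvature at least $\delta$ on most edges guarantees over-smoothing, uniformly in the degree, exactly when $\delta>3/5$. It guarantees exponential over-smoothing exactly when $\delta>2/3$. Both guarantees hold up to an error that vanishes with the deficit, and we have determined the order of that error. This marks how far Proposition 4.3 of Nguyen et al. (2023) extends in the direction they proposed.

**Limitations.** Like that proposition, our upper bounds assume a regular graph and mean aggregation. We also assume nonexpansive layers. The upper bounds hold in every norm, and examples (a) and (b) use scalar features. Examples (c), (d) and (e) use one-hot features in $\ell_1$, and we do not claim those lower bounds for Euclidean features. For $\delta>2/3$ and $\varepsilon\downarrow0$, we locate the base of the exponential only between $1-\delta$ and $2(1-\delta)$.

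## References

- Alon, U. and Yahav, E. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.
- Bubley, R. and Dyer, M. Path coupling: A technique for proving rapid mixing in Markov chains. *FOCS*, 1997.
- Cai, C. and Wang, Y. A note on over-smoothing for graph neural networks. Preprint, 2020.
- Chapman, M., Linial, N., and Peled, Y. Expander graphs – both local and global. *Combinatorica*, 2020.
- Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- Gupta, R., Roughgarden, T., and Seshadhri, C. Decompositions of triangle-dense graphs. *SIAM J. Comput.*, 2016.
- Hutchcroft, T. and Peres, Y. Collisions of random walks in reversible random graphs. *Electron. Commun. Probab.*, 2015.
- Jost, J. and Liu, S. Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs. *Discrete Comput. Geom.*, 2014.
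- Li, Q., Han, Z., and Wu, X.-M. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- Lyons, R. and Peres, Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- Marcus, A., Spielman, D., and Srivastava, N. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.
- Münch, F. Non-negative Ollivier curvature on graphs, reverse Poincaré inequality, Buser inequality, Liouville property, Harnack inequality and eigenvalue estimates. arXiv:1907.13514, 2019.
- Münch, F. Ollivier curvature, betweenness centrality and average distance. arXiv:2209.15564, 2022.
- Münch, F. and Salez, J. Mixing time and expansion of non-negatively curved Markov chains. *J. Éc. polytech. Math.*, 2023.
- Nguyen, K., Nong, H., Nguyen, V., Ho, N., Osher, S., and Nguyen, T. Revisiting over-smoothing and over-squashing using Ollivier-Ricci curvature. *ICML*, 2023.
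- Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- Paeng, S.-H. Volume and diameter of a graph and Ollivier's Ricci curvature. *European J. Combin.*, 2012.
- Ramos Olivé, X. Integral Ricci curvature for graphs. arXiv:2502.16465, 2025.
- Salez, J. Sparse expanders have negative curvature. *Geom. Funct. Anal.*, 2022.
- Topping, J., Di Giovanni, F., Chamberlain, B., Dong, X., and Bronstein, M. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.

## Appendix A. Proofs

### A.1. Proof of Proposition 4.2

Fix an edge $uv$. Couple the common part of $\tilde{\mathcal N}_u$ and $\tilde{\mathcal N}_v$ to itself, and match the remaining vertices arbitrarily. Bound $\rho_k(p,q)$ for each matched pair along the path $p,u,v,q$. Equation (1) gives

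$$\rho_{k+1}(u,v)\le\frac1D\sum_{p\in\tilde{\mathcal N}_u\setminus\tilde{\mathcal N}_v}\rho_k(p,u)+t(u,v)\rho_k(u,v)+\frac1D\sum_{q\in\tilde{\mathcal N}_v\setminus\tilde{\mathcal N}_u}\rho_k(v,q).$$

Sum over ordered edges $(u,v)$. For a fixed ordered edge $(u,p)$, the number of $v\in\mathcal N_u$ with $p\notin\tilde{\mathcal N}_v$ is $|\tilde{\mathcal N}_u\setminus\tilde{\mathcal N}_p|=D\,t(u,p)$. The three terms therefore have the same total, and

$$\sum_{\mathcal E}\rho_{k+1}\le3\sum_{\mathcal E}t\,\rho_k.$$

By Equation (2), $t\le1-\delta+(\delta-\kappa)_+$. Since $\rho_k\le1$, we obtain $\bar\rho_{k+1}\le3(1-\delta)\bar\rho_k+3\varepsilon$. Iterating proves the claim. ∎

### A.2. Proof of Lemma 4.3

Put $\theta=\eta/2$, and note that $\tau\le2/5-\eta$.

**Step 1: the subgraph.** Call an edge *good* if $t\le\tau$, and *bad* otherwise. A bad edge has $\delta-\kappa>\eta$ by Equation (2), so there are at most $\varepsilon|\mathcal E|/\eta$ bad edges.

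Let $\mathcal V_0$ consist of the vertices incident to fewer than $\theta D$ bad edges. Then $|\mathcal V\setminus\mathcal V_0|\le\varepsilon N/(\eta\theta)$. Let $H$ be the graph of good edges on $\mathcal V_0$. This proves part 1.

Let $\Gamma(u)$ consist of $u$ and its neighbors along good edges, and define

$$S=\{u\in\mathcal V_0:\ |\Gamma(u)\setminus\mathcal V_0|\ge\theta D\}.$$

We use three facts.

- **(F1)** If $u\in\mathcal V_0$, then $\Gamma(u)$ misses fewer than $\theta D$ elements of $\tilde{\mathcal N}_u$. If also $u\notin S$, then $\Gamma(u)\cap\mathcal V_0$ misses fewer than $2\theta D$.
- **(F2)** If $d_H(u,v)\le j$, then $|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v|\ge(1-j\tau)D$.
- **(F3)** For every $u\in\mathcal V$, at most $5D$ vertices $v$ satisfy $t(u,v)\le2\tau$.

The first follows from the definitions, and the second from the triangle inequality for $t$. The third follows from $\sum_v|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v|=D^2$ and $1-2\tau>1/5$.

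**Step 2: thin levels.** For a nonempty $A\subseteq\mathcal V_0$, let $L_j$ be the set of vertices at $H$-distance $j$ from $A$. We claim that

$$\text{if }L_1,\dots,L_r\text{ avoid }S,\text{ then }|L_r|\le25|L_1|.\tag{3}$$

We may assume $r\ge2$. A *parent* of $y\in L_j$ is an $H$-neighbor of $y$ in $L_{j-1}$. Two vertices are *siblings* if they have a common parent. Every vertex at a positive level is its own sibling.

*Every $y\in L_2$ has more than $D/5$ parents.* Choose $a\in A$ with $d_H(a,y)=2$. By (F1) and (F2),

$$|\Gamma(a)\cap\Gamma(y)\cap\mathcal V_0|>(1-2\tau-3\theta)D>D/5.$$

Each vertex in this set is a parent of $y$.

*Children of siblings are siblings.* Let $2\le j<r$, and let $y,z\in L_j$ have a common parent $c$. Let $y',z'\in L_{j+1}$ have parents $y,z$ respectively. Since $j-1\ge1$, the vertex $c$ lies outside $S$ and has a parent $x\in L_{j-2}$.

By (F1) and (F2), the intersections of $\Gamma(x)$, $\Gamma(y')$ and $\Gamma(z')$ with $\tilde{\mathcal N}_c$ have total size greater than

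$$(3-5\tau-3\theta)D\ge(1+7\theta)D.$$

Put $\Omega=\Gamma(c)\cap\mathcal V_0$. If no element of $\Omega$ belonged to two of the three sets, this total would be at most

$$|\Omega|+3|\tilde{\mathcal N}_c\setminus\Omega|=D+2|\tilde{\mathcal N}_c\setminus\Omega|<(1+4\theta)D.$$

So some $w\in\Omega$ belongs to two of them. Neither of the two is $\Gamma(x)$, because $x$ is at $H$-distance at least $3$ from $y'$ and $z'$. Thus $w$ is within $H$-distance $1$ of each of $c,y',z'$. It therefore lies in $L_j$ and is a common parent of $y'$ and $z'$.

Now take a maximal set $Z\subseteq L_r$ of pairwise non-siblings. Replace each member by one of its parents, and repeat until level $2$ is reached. By the statement just proved, the resulting vertices remain pairwise non-siblings, and in particular they remain distinct. Their parent sets in $L_1$ are disjoint, so $|Z|\le5|L_1|/D$.

By maximality, every vertex of $L_r$ is a sibling of a member of $Z$. Siblings have $t\le2\tau$, so (F3) gives $|L_r|\le5D|Z|\le25|L_1|$. This proves (3).

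**Step 3: the remaining parts.** Part 3 follows from (3) with $A=\{u\}$.

For part 2, we may assume $S\ne\emptyset$. If $s(w)\le1$, then $t(w,u)\le\tau$ for some $u\in S$. Hence at least $\theta D$ vertices $p\notin\mathcal V_0$ satisfy $t(w,p)\le2\tau$. Counting the pairs $(w,p)$ with (F3) gives

$$\theta D\,|\{w:s(w)\le1\}|\le5D\,|\mathcal V\setminus\mathcal V_0|.$$

So the levels $s=0$ and $s=1$ have size $O(\varepsilon N)$. Applying (3) with $A=S$ gives the same bound for every later level.

For part 4, suppose that $d_H(u,y)=3$. By (F1) and (F2),

$$|\Gamma(u)\cap\Gamma(y)\cap\mathcal V_0|>(1-3\tau-3\theta)D>0.$$

This gives $d_H(u,y)\le2$, a contradiction. ∎

### A.3. Proof of Proposition 4.4

Apply Lemma 4.3 with $\eta=(\delta-3/5)/2$. We may assume $\varepsilon>0$.

**Step 1: a symmetric kernel on pairs.** The difference between the aggregated messages at $u$ and $v$ equals

$$\frac1{D^2}\sum_{u'\in\tilde{\mathcal N}_u}\ \sum_{v'\in\tilde{\mathcal N}_v}\big(\psi_k(X^k_{u'})-\psi_k(X^k_{v'})\big).$$

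The terms with both $u'$ and $v'$ in $\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v$ cancel by antisymmetry. Hence $\rho_{k+1}\le Q\rho_k$ pointwise on $\mathcal V^2$, where

$$Q\big((u,v),(u',v')\big)=\frac1{D^2}\,\mathbb 1\big[u'\in\tilde{\mathcal N}_u,\ v'\in\tilde{\mathcal N}_v\big]\Big(1-\mathbb 1\big[u'\in\tilde{\mathcal N}_v,\ v'\in\tilde{\mathcal N}_u\big]\Big).$$

The matrix $Q$ is symmetric and has nonnegative entries. It satisfies $Q\mathbf 1=\mathbf 1-\omega$ with $\omega=(1-t)^2$. It follows that $\rho_k\le Q^k\mathbf 1$, that $Q^k\mathbf 1$ is nonincreasing in $k$, and that the spectrum of $Q$ lies in $[-1,1]$.

**Step 2: reduction to a test function.** Inner products refer to counting measure on $\mathcal V^2$. Put $T=(I-Q^k)/k$. Monotonicity gives

$$\langle\omega,\rho_k\rangle\le\frac1k\sum_{i=0}^{k-1}\big\langle(I-Q)\mathbf 1,Q^i\mathbf 1\big\rangle=\langle\mathbf 1,T\mathbf 1\rangle.$$

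For $x\in[-1,1]$ we have $0\le(1-x^k)/k\le\min(2/k,\,1-x)$. So $T$ is positive semidefinite and is dominated by both $(2/k)I$ and $I-Q$. Writing $\mathbf 1=g+(\mathbf 1-g)$ for any $g:\mathcal V^2\to\mathbb R$, we get

$$\begin{aligned}\langle\omega,\rho_k\rangle&\le\frac4k\|g\|^2+2\big\langle\mathbf 1-g,(I-Q)(\mathbf 1-g)\big\rangle\\&=\frac4k\|g\|^2+\sum_{z,z'}Q(z,z')\big(g(z)-g(z')\big)^2+2\sum_z\omega(z)\big(1-g(z)\big)^2.\end{aligned}\tag{4}$$

**Step 3: the test function.** Fix an integer $R\ge2$, and let $U=\{u\in\mathcal V_0:s(u)>2R\}$. By Lemma 4.3, $|\mathcal V\setminus U|=O(\varepsilon RN)$.

An *exit edge* is an edge of $\mathcal G$ that meets $U$ but is not in the induced graph $H[U]$. Such an edge either is missing from $H$ or meets the level $s=2R+1$. So there are $O(\varepsilon ND)$ exit edges.

Define

$$g(u,v)=\min\Big\{1,\Big(2-\frac{d_H(u,v)}R\Big)_+\Big\}\quad\text{for }u,v\in U,$$

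and set $g=0$ elsewhere. This function is symmetric. By part 3 of Lemma 4.3, each $u$ has at most $50RD$ partners $v$ with $g(u,v)>0$. The first term of (4) is therefore $O(NDR/k)$.

By symmetry of $Q$, the second term is at most twice its part with $g(z)>0$. If both coordinates stay put or move along $H[U]$, then $g$ changes by at most $2/R$. These transitions contribute $O(ND/R)$.

In every other transition, one coordinate uses an exit edge. For a given directed exit edge there are at most $50RD$ starting points for the other coordinate. For each of them, the transitions have total weight at most $1/D$. These transitions contribute $O(\varepsilon NDR)$.

For the third term, use $\omega(u,v)\le|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v|/D$. The term is then at most $2/D$ times the number of triples $(u,w,v)$ with $u,v\in\tilde{\mathcal N}_w$ and $g(u,v)\ne1$. Since $R\ge2$, each such triple contains a vertex outside $U$ or uses an edge outside $H$. There are $O(\varepsilon RND^2)$ such triples, so the third term is $O(\varepsilon NDR)$.

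**Step 4: conclusion.** Edges of $H$ have $\omega\ge9/25$. The other edges contribute $O(\varepsilon)$ to $\bar\rho_k$. Since $ND\le4|\mathcal E|$, Equation (4) gives

$$\bar\rho_k=O\Big(\frac Rk+\frac1R+\varepsilon R\Big).$$

Take $R=1+\lceil\min(k^{1/2},\varepsilon^{-1/2})\rceil$. ∎

### A.4. Proof of Proposition 4.5

Apply Lemma 4.3 with $\eta$ so small that $\tau\le1/3-\eta$ and $2\tau\le\lambda$. Start two $P$-walks at the ends of a uniformly random ordered edge, and couple each step maximally. From $(u,v)$ they then land at different vertices with probability $t(u,v)$, and they stay together once they meet. By Equation (1), $\bar\rho_k$ is at most the probability that they are apart at time $k$.

Call the pair *clean* through time $i$ if the starting edge is in $H$ and, up to time $i$, both walks have avoided $S$ and have only stayed put or used edges of $H$. Each walk is uniformly distributed at every time. By parts 1 and 2 of Lemma 4.3, the pair fails to be clean through time $k$ with probability $O(k\varepsilon)$.

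A clean pair lies in one $H$-component and outside $S$, so part 4 gives $t\le2\tau$ for that pair. By induction, the probability of being clean and apart at time $k$ is at most $(2\tau)^k$. ∎

### A.5. Proof of Theorem 4.6

Apply Lemma 4.3 with $\eta=(\delta-3/5)/2$. List $\mathcal V\setminus\mathcal V_0$ first. Next list the vertices with finite $s$, in increasing order of $s$. Finally list the remaining $H$-components one at a time, each in order of distance from one of its vertices. By parts 2 and 3 of the lemma, every level in this list has $O(\varepsilon N+D)$ vertices.

An edge of $H$ that leaves an initial segment must meet the level containing the last vertex of that segment. There are $O(\varepsilon Nn+n^2)$ such edges. Only $O(\varepsilon|\mathcal E|)$ edges lie outside $H$. This proves the first assertion.

Let $A$ be the initial segment of size $\lfloor N/2\rfloor$, and let $\partial A$ be the set of edges leaving it. The Rayleigh quotient of its centered indicator gives

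$$1-\lambda_2(P)\le\frac{N\,|\partial A|}{D\,|A|\,(N-|A|)}=O\Big(\varepsilon+\frac nN\Big).\qquad∎$$

### A.6. Proof of Lemma 5.1

Each vertex meets at most $b^3$ shortcuts. Both the neighborhood and the extended neighborhood of $(x,i)$ differ from $\tilde{\mathcal N}_x\times\{1,\dots,m\}$ in $O(1)$ vertices.

Consider an edge between $(x,i)$ and $(y,j)$ with $y\in\tilde{\mathcal N}_x$. Choose a bijection $\pi:\tilde{\mathcal N}_x\to\tilde{\mathcal N}_y$ that fixes the intersection, and pair $(p,l)$ with $(\pi(p),l)$. If $\pi(p)\ne p$, then $1\le d_B(p,\pi(p))\le3$, so the paired vertices are adjacent in $B[m]$. The average cost of this pairing is $t_B(x,y)$.

Changing $O(1)$ pairs turns it into a bijection between the two actual neighborhoods, and each new pair costs at most $3$. This proves part 1.

Let $J$ be the $m\times m$ matrix with all entries $1/m$. The matrix $P_{B[m]}-P_B\otimes J$ is symmetric and has absolute row sums $O(1/m)$. Its spectral norm is therefore $O(1/m)$. The eigenvalues of $P_B\otimes J$ are those of $P_B$ together with zeros, so Weyl's inequality proves part 2.

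A uniformly random ordered edge of $B[m]$ projects to a pair whose law is within $O(1/m)$, in total variation, of the law defining $\operatorname{avg}_B$. Part 1 now gives

$$\Delta_\delta(B[m])\le\operatorname{avg}_B(\delta-1+t_B)_++O(1/m),$$

which is below $\varepsilon$ for large $m$. Take identity maps and the input $X^0_{(x,i)}=Y_x$. The bound on the row sums gives $X^k_{(x,i)}=(P_B^kY)_x+O(k/m)$. Letting $m\to\infty$ proves part 3. ∎

### A.7. Proof of Proposition 5.2

In each case we apply part 3 of Lemma 5.1. We call $\operatorname{avg}_B(\delta-1+t_B)_+$ the *base deficit*.

**(a)** Join two copies of $K_a$ by an $h$-regular bipartite graph, where $1\le h<a$. Extended neighborhoods have size $a+h$. The ends of a cross edge share $2h$ vertices, and two vertices of one clique share at least $a+(2h-a)_+\ge2h$. So the base deficit is zero if $\delta'=2h/(a+h)\ge\delta$.

Let $Y$ be the indicator of one clique. Each application of $P_B$ multiplies the difference between the cliques by $(a-h)/(a+h)=1-\delta'$. Cross pairs form a fraction $\delta'/2$ of all pairs. Hence $\Phi_\delta\ge\frac{\delta'}2(1-\delta')^k$. The available values of $\delta'$ are dense in $(0,1)$, so we may let $\delta'\downarrow\delta$.

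**(b)** Take the cycle of length $\ell=6\lceil\sqrt k\rceil$. Its edges have $t_B=1/3$, so the base deficit is zero. The input $Y_x=\frac12\cos(2\pi x/\ell)$ is an eigenvector with eigenvalue

$$\frac{1+2\cos(2\pi/\ell)}3\ge1-\frac1{2k}.$$

The $k$-th power of this eigenvalue is at least $1/2$. Also $\sum_x|Y_x-Y_{x+1}|=2$. Hence

$$\Phi_\delta\ge\frac23\cdot\frac2\ell\cdot\frac12\ge\frac1{18\sqrt k}.$$

**A harmonic function for the remaining cases.** Color the infinite cubic tree so that each vertex meets two red edges and one blue edge. Give red edges weight $a\ge1$ and blue edges weight $1$. Let $r$ be the positive solution of

$$(r+1)(2r-1)=2a,$$

so that $1\le r\le\sqrt a$. For every red edge $xy$ there is a harmonic function $f$ with values in $[0,1]$ and

$$f(y)-f(x)=\frac1{2r+1}\ge\frac1{3\sqrt a}.\tag{5}$$

To construct it, set $f(x)=r/(2r+1)$. Moving away from $xy$ on the side of $x$, multiply the value by $r/(r+1)$ across each red edge and by $1/(2r)$ across each blue edge. Define $1-f$ in the same way on the side of $y$.

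At a vertex entered by a red edge or by a blue edge, harmonicity reads respectively

$$\frac ar-\frac a{r+1}-\Big(1-\frac1{2r}\Big)=0,\qquad(2r-1)-\frac{2a}{r+1}=0.$$

Both identities follow from the equation for $r$. The first also covers $x$, since $f(y)=(1+1/r)f(x)$, and it covers $y$ by symmetry. When $a=1$ the colors play no role, and (5) gives a difference of $1/3$ across any prescribed edge.

Let $F$ be a connected bipartite cubic graph of girth greater than $2k+4$. Such a graph arises from a cubic graph of large girth (Erdős & Sachs, 1963) by taking a component of its bipartite double cover. Color a perfect matching of $F$ blue and the other edges red. The vertices within distance $k+1$ of any edge induce a tree. We copy $f$ to that tree and set it to zero elsewhere.

In the next three cases the input is $Y_x=\frac12e_x\in\ell_1(V(B))$. Then $|(P_B^kY)_x-(P_B^kY)_y|$ is the total variation distance between the two $k$-step walks. It is at least $|P_B^kf(x)-P_B^kf(y)|$ for every $f:V(B)\to[0,1]$. This lower bound equals $|f(x)-f(y)|$ if $f$ is $P_B$-harmonic within distance $k-1$ of $x$ and $y$. We may choose a different $f$ for each pair.

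**(c)** Let $B$ be the Cartesian product of $F$ and $K_a$, with $a=\lceil6/\varepsilon\rceil$. Pairs in one clique have $t_B\le3/(a+3)$, and the other pairs form a fraction $3/(a+3)$. The base deficit is thus at most $6/(a+3)<\varepsilon$.

The harmonic function for equal weights lifts to $B$. It separates the ends of a prescribed edge between cliques by $1/3$. Hence $\Phi_\delta\ge1/(a+3)\ge\varepsilon/10$.

**(d)** Let $a=\lceil1/\varepsilon\rceil$. Replace each vertex of $F$ by $K_a$, each red edge by a complete bipartite graph, and each blue edge by a perfect matching. Extended neighborhoods have size $3a+1$.

Blue pairs form a fraction $1/(3a+1)$, and every other pair shares at least $2a$ vertices. For $\delta\le2/3$, the base deficit is at most

$$\frac{2/3}{3a+1}+\Big(\frac23-\frac{2a}{3a+1}\Big)=\frac{4/3}{3a+1}<\varepsilon.$$

The harmonic function with red weight $a$ lifts to $B$. Red pairs form a fraction $2a/(3a+1)\ge1/2$. By (5), $\Phi_\delta\ge1/(6\sqrt a)\ge\sqrt\varepsilon/9$.

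**(e)** Replace each vertex of $F$ by two adjacent *twins*. Replace each edge of $F$ by a *middle vertex* joined to the four twins at its ends. The resulting graph $B$ is $4$-regular. Twins have the same extended neighborhood. A twin and an adjacent middle vertex share three of five vertices. So the base deficit is zero for $\delta\le3/5$.

Take the harmonic function $f$ for equal weights. Give both twins of $x$ the value $f(x)$, and give the middle vertex of $xy$ the value $(f(x)+f(y))/2$. This extension is harmonic at every middle vertex. It is harmonic at a twin of $x$ whenever $f$ is harmonic at $x$, because then

$$\frac15\Big(2f(x)+\sum_{y\sim x}\frac{f(x)+f(y)}2\Big)=f(x).$$

Hence each adjacent pair consisting of a twin and a middle vertex is separated by at least $1/6$. These pairs account for $12|V(F)|$ of the $\frac{35}2|V(F)|$ ordered pairs. Therefore

$$\Phi_\delta\ge\frac{24}{35}\cdot\frac16=\frac4{35}.\qquad∎$$

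### A.8. Proof of Theorem 5.3

There are arbitrarily large connected cubic graphs $F$ whose adjacency matrix $A_F$ has second eigenvalue at most $2\sqrt2$ (Marcus et al., 2015). Form $B$ from $F$ as in case (e). No girth assumption is needed here. Let $M$ be the vertex-edge incidence matrix of $F$, so that $MM^{\top}=3I+A_F$.

The matrix $5P_B$ annihilates functions that are antisymmetric on twins and zero on middle vertices. On functions with values $f$ on twins and $h$ on middle vertices, it acts by

$$(f,h)\mapsto(2f+Mh,\ 2M^{\top}f+h).$$

An eigenvector with eigenvalue $\xi\in(2,5)$ therefore has $f\ne0$ and

$$(\xi-1)(\xi-2)f=2(3I+A_F)f.$$

Since $\xi<5$, the corresponding eigenvalue of $A_F$ is less than $3$. Thus $(\xi-1)(\xi-2)\le6+4\sqrt2$, which gives $\xi<4.96$. The eigenvalue $5$ is simple because $B$ is connected. So $B$ has spectral gap greater than $1/125$.

Every edge of $B$ has $t_B\le2/5$. Apply parts 1 and 2 of Lemma 5.1 with an even $m$ equal to a sufficiently large absolute multiple of $\lceil1/\varepsilon\rceil$. The graph $B[m]$ has degree $5m-1$ and spectral gap at least $1/200$. All but a fraction $\varepsilon$ of its edges have curvature at least $3/5-\varepsilon$. ∎
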